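\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\wt}{\tilde w}
\newcommand{\Vite}{\textsc{Vite}}
\newcommand{\NVite}{\textsc{Nested Vite}}
\newcommand{\Block}{\mathrm{Block}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Nested Variance Reduced Stochastic Newton Method\\ with Nearly Linear Dependence on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic quasi-Newton methods multiply a gradient estimate by a matrix that changes at every step. Lucchi, McWilliams and Hofmann proved that their method \Vite{} converges linearly on strongly convex sums of $n$ functions whenever the eigenvalues of these matrices stay in a fixed positive interval. Their theorem gives $O((n+K^2)\log(1/\epsilon))$ gradient evaluations, where $K$ is the condition number of the problem times the ratio of the eigenvalue bounds. Later work reduced $K^2$ to $\sqrt n\,K$. We propose \NVite{}, which under the same assumptions needs $O((n+K\log^2(2\min\{n,K\}))\log(1/\epsilon))$ gradient evaluations. It takes $O(K\log(1/\epsilon))$ steps, which is optimal as a function of $K$. We also determine, up to an absolute constant, the largest step-size for which \Vite{} itself always converges. This threshold shows that the new rate cannot be obtained by a better analysis of the original method.
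\end{abstract}

\section{Introduction}

We study the minimization of an average of $n$ smooth convex functions with condition number $\kappa$. Variance reduced methods such as SVRG and S2GD \cite{jz,kr} reach relative accuracy $\epsilon$ with $O((n+\kappa)\log(1/\epsilon))$ component gradients. To make use of curvature, Lucchi, McWilliams and Hofmann \cite{vite} multiply the SVRG direction by an approximate inverse Hessian that is updated at every step. Their analysis of this method, \Vite{}, assumes only that the eigenvalues of the matrices lie in an interval $[\gamma,\rho]$, so it is not tied to one update rule. Write $\chi=\rho/\gamma$ and $K=\kappa\chi$, and omit the factor $\log(1/\epsilon)$ for now. Their theorem then gives the complexity $n+K^2$.

The same quadratic dependence appears in the analyses of stochastic L-BFGS \cite{mnj} and block BFGS \cite{ggr}, and recently in that of online scaling \cite[Remark 4.5]{osgm}. The difficulty is that the usual proof for SVRG tracks the distance to the minimizer, and no single norm suits all the matrices. Sadiev et al.\ \cite{sadiev}, working with diagonal matrices, obtain $n+n^{2/3}K$ with an SVRG estimator and $n+\sqrt n\,K$ with the recursive estimator of \cite{sarah,page}. Their results need only the Polyak--\L{}ojasiewicz inequality in place of convexity. To our knowledge, $n+\sqrt n\,K$ is the best bound that has been proved from eigenvalue bounds alone. Zhao, Haskell and Tan \cite{zht} state a rate corresponding to $n+K$ for stochastic L-BFGS. Their proof, however, telescopes distances in a norm that changes during the epoch, and Section~\ref{sec:worst} shows that eigenvalue bounds do not imply its conclusion.

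The problem is easier when the matrix is frozen. If it is fixed during each epoch, a change of variables gives the complexity $n+K$. If it is fixed throughout, acceleration is possible \cite{katyusha,lfy}. Faster local rates with one matrix per epoch are known when the Hessian is Lipschitz \cite{gbd}. These results do not cover a matrix that is updated at every step, which is the case treated in \cite{vite} and here.

In this paper we propose \NVite{}, which keeps logarithmically many pivot points and moves the iterate slightly back towards a pivot before comparing gradients with it. For \emph{every} admissible sequence of matrices it matches the complexity $n+K$ up to a squared logarithm (Theorem~\ref{thm:main}). For $n=K$, the cost falls from $K^{3/2}$ to $K\log^2K$. A constant number of data passes now halves the error as soon as $n\ge K\log^2(2K)$, where the earlier bounds require $n\gtrsim K^2$. We also find the worst-case complexity of the unchanged \Vite{} (Theorem~\ref{thm:vite} and Corollary~\ref{cor:vite}). Table~\ref{tab} collects the bounds.

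\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Method & Component gradients, divided by $\log(1/\epsilon)$\\
\midrule
\Vite{} \cite{vite} & $n+K^2$\\
Scaled L-SVRG \cite{sadiev} & $n+n^{2/3}K$\\
Scaled SARAH \cite{sadiev} & $n+n^{1/2}K$\\
\midrule
\Vite{} (Corollary~\ref{cor:vite}) & $n+K\min\{K,\,n^{1/2}\chi^{1/4},\,n^{2/3}\}$, tight for $n\le K^2$\\
\NVite{} (Theorem~\ref{thm:main}) & $n+K\log^2(2\min\{n,K\})$\\
\bottomrule
\end{tabular}
\caption{Complexities, up to constants, when the matrix may change at every step.}
\label{tab}
\end{table}

Section~\ref{sec:background} recalls \Vite{}. Sections~\ref{sec:alg} and~\ref{sec:analysis} describe and analyze the new method, and Section~\ref{sec:worst} gives the sharp results for \Vite{} and a lower bound on the number of steps.

\section{Stochastic second order optimization}
\label{sec:background}

\subsection{Problem setting}

The objective is $f(w)=\frac1n\sum_{i=1}^nf_i(w)$ on $\R^d$, with minimizer $w^*$. We write
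\[
\Delta(w)=f(w)-f(w^*),\qquad D(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle .
\]
A mini-batch $\B$ of size $b$ consists of $b$ indices drawn uniformly with replacement, independently of the past, and $f_\B=\frac1b\sum_{i\in\B}f_i$. An output $w$ has accuracy $\epsilon\in(0,\frac12]$ if $\E\Delta(w)\le\epsilon\Delta(\wt_0)$, where $\wt_0$ is the starting point. Complexity means the number of component gradients spent on gradient estimates. The cost of updating the matrices is counted separately, through the number of steps.

\subsection{Quasi-Newton steps}

A \emph{step} maps a point $w$ and an estimate $v$ of $\nabla f(w)$ to $w-\eta Jv$. Here $\eta>0$ is the step-size and $J$ is a symmetric matrix with eigenvalues in $[\gamma,\rho]$, for example a regularized stochastic BFGS matrix. We do not use the rule that produces $J$. With $L$ and $\mu$ the smoothness and strong convexity constants of Section~\ref{sec:analysis}, we set
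\[
\mu'=\gamma\mu,\qquad L'=\rho L,\qquad \kappa=L/\mu,\qquad \chi=\rho/\gamma,\qquad K=L'/\mu'=\kappa\chi .
\]

\subsection{Stochastic BFGS with variance reduction}
\label{sec:vite}

Epoch $s$ of \Vite{} starts at the pivot $w_0=\wt_s$, computes $\nabla f(w_0)$ and draws a length $T\in\{1,\dots,m\}$. For $t=0,\dots,T-1$ it sets
\begin{equation}
v_t=\nabla f_{\B_t}(w_t)-\nabla f_{\B_t}(w_0)+\nabla f(w_0),\qquad w_{t+1}=w_t-\eta J_tv_t ,
\label{eq:vite}
\end{equation}
where $|\B_t|=b$ and $J_t$ is determined before $\B_t$ is drawn. The next pivot is $\wt_{s+1}=w_T$, and the epoch costs $n+2bT$ gradients.

In \cite{vite}, $T=t$ has probability $(1-\eta\mu')^{m-t}/\beta$, with $\beta$ the normalizing constant. Theorem~1 of that paper gives, for $\eta<\mu'/(2L'^2)$, the contraction factor
\[
\frac{(1-\eta\mu')^m}{\beta\eta(\mu'-2L'^2\eta)}+\frac{2L'^2\eta}{\mu'-2L'^2\eta}
\]
per epoch. This is below one only if $\eta L'<1/(4K)$ and $m>2K^2$.

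Our results on \Vite{} allow any fixed law of $T$ on $\{1,\dots,m\}$ with $\E T\ge m/2$, drawn independently of the past and of the mini-batches. This includes the law above, the uniform law, and $T=m$.

\section{The \NVite{} algorithm}
\label{sec:alg}

The weakness of \eqref{eq:vite} is that its noise depends on the whole displacement from the pivot and is renewed at every step. This noise creates large gradients in directions of high curvature, and a changing matrix can turn them into motion away from $w^*$. The example in Appendix~\ref{app:lower} works in exactly this way.

Algorithm~\ref{alg} makes two changes. First, an epoch of $m=2^h$ steps is split recursively into halves. The gradient estimate is corrected between two halves, with a mini-batch whose size is proportional to their length. Second, just before a correction, the iterate gives back a fraction $1/(h+1)$ of the displacement made in the first half. By convexity, this interpolation gains a multiple of the same Bregman divergence that bounds the variance of the correction.

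\begin{algorithm}[h]
\caption{\NVite{}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} starting point $\wt_0$, step-size $\eta$, depth $h\ge0$, number of epochs $S$
\STATE $\theta\leftarrow h/(h+1)$, and $b_k\leftarrow(h+1)2^{k+1}$ for $0\le k<h$
\FOR{$s=0,\dots,S-1$}
\STATE $\wt_{s+1}\leftarrow\Block_h(\wt_s,\nabla f(\wt_s))$
\ENDFOR
\STATE \textbf{Output:} $\wt_S$
\medskip
\STATE \textbf{procedure} $\Block_0(x,v)$
\STATE \quad update the matrix $J$ and \textbf{return} $x-\eta Jv$
\medskip
\STATE \textbf{procedure} $\Block_{k+1}(x,v)$
\STATE \quad $y\leftarrow\Block_k(x,v)$
\STATE \quad $z\leftarrow(1-\theta)x+\theta y$
\STATE \quad draw a mini-batch $\B$ of size $b_k$ and set $v'\leftarrow v+\nabla f_\B(z)-\nabla f_\B(x)$
\STATE \quad \textbf{return} $\Block_k(z,v')$
\end{algorithmic}
\end{algorithm}

An epoch takes $m=2^h$ steps and draws $2^{h-1-k}$ mini-batches of size $b_k$ for each $k<h$. Its number of gradient evaluations is therefore
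\begin{equation}
n+\sum_{k=0}^{h-1}2^{h-1-k}\cdot2b_k=n+2h(h+1)m .
\label{eq:cost}
\end{equation}
Apart from the matrix, the method stores $O(h+1)$ vectors.

The ingredients have precedents. Nested pivots were introduced for nonconvex problems by Zhou, Xu and Gu \cite{snvrg}. Interpolation towards an earlier iterate is the Lookahead step \cite{lookahead}, which is nested in \cite{multilayer}. Cancelling a Bregman variance bound by a pull towards the pivot is the idea behind the negative momentum of Katyusha \cite{katyusha}. What is new here is their combination at every scale, which gives an analysis that never uses the distance to $w^*$.

\section{Analysis}
\label{sec:analysis}

We use the assumptions of \cite{vite}.

\paragraph{A1} Every $f_i$ is convex and has an $L$-Lipschitz gradient. By \cite[Theorem 2.1.5]{nesterov}, applied to each $f_i$, this gives
\begin{equation}
\frac1n\sum_{i=1}^n\|\nabla f_i(z)-\nabla f_i(x)\|^2\le2L\,D(x,z)\qquad\text{for all }x,z .
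\label{eq:coco}
\end{equation}
Convexity of the $f_i$ is implicit in \cite{vite}, whose Lemma 2 uses \eqref{eq:coco} with $z=w^*$.

\paragraph{A2} The average $f$ is $\mu$-strongly convex. Our upper bounds use only the consequence
\begin{equation}
\|\nabla f(w)\|^2\ge2\mu\Delta(w).
\label{eq:pl}
\end{equation}

\paragraph{A3} Every matrix $J$ used in a step is symmetric and satisfies $\gamma I\preceq J\preceq\rho I$, where $0<\gamma\le\rho$.

\medskip
In \NVite{}, $J$ may be any measurable function of the history, including the vector $v$ that it multiplies and any samples drawn for the matrix update. This is more freedom than \Vite{} allows. The proof rests on two lemmas.

\begin{lemma}
\label{lem:var}
Fix $x,z,v\in\R^d$, let $\B$ be a mini-batch of size $b$, and put $v'=v+\nabla f_\B(z)-\nabla f_\B(x)$. Then
\[
\E\|v'-\nabla f(z)\|^2\le\|v-\nabla f(x)\|^2+\frac{2L}{b}D(x,z).
\]
\end{lemma}
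\begin{proof}
The vector $v'-\nabla f(z)$ equals $v-\nabla f(x)$ plus the average of $b$ independent centered copies of $\nabla f_i(z)-\nabla f_i(x)$. By \eqref{eq:coco}, each copy has variance at most $2LD(x,z)$.
\end{proof}

\begin{lemma}
\label{lem:interp}
If $\theta\in[0,1]$ and $z=(1-\theta)x+\theta y$, then
\[
\Delta(z)+(1-\theta)D(x,z)\le(1-\theta)\Delta(x)+\theta\Delta(y).
\]
\end{lemma}
\begin{proof}
Since $(1-\theta)(x-z)+\theta(y-z)=0$, the right side minus the left side equals $\theta D(y,z)\ge0$.
\end{proof}

\begin{theorem}
\label{thm:main}
Assume {\bf A1}--{\bf A3}. Let $0<\eta\le1/L'$, $h\ge0$ and $m=2^h$. Then \NVite{} satisfies
\[
\E\Delta(\wt_s)\le\alpha^s\Delta(\wt_0),\qquad\alpha=\frac1{1+\min\{1,\,m\eta\mu'/2\}} .
\]
With $\eta=1/L'$ and $h=\lfloor\log_2\min\{n,K\}\rfloor$, it reaches accuracy $\epsilon$ in $O(K\log(1/\epsilon))$ steps and
\[
O\Big(\big(n+K\log^2(2\min\{n,K\})\big)\log(1/\epsilon)\Big)
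\]
component gradient evaluations.
\end{theorem}

\begin{remark}
The algorithm commutes with linear changes of variables, so it suffices that {\bf A1}--{\bf A3} hold in some coordinate system. For least squares with feature vectors $a_i$ and Hessian $H\succ0$, matrices with $\gamma H^{-1}\preceq J\preceq\rho H^{-1}$ give $K=\chi\max_ia_i^\top H^{-1}a_i$, whatever the condition number of $H$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0\le k\le h$ define
\[
\sigma_k=\min\{1,(1+\theta)^k\eta\mu'\},\qquad q_k=\frac1{1+\sigma_k}\in[\tfrac12,1],\qquad\tau_k=2^{k-1}\eta\rho .
\]
We prove by induction on $k$ that every call of $\Block_k$ satisfies
\begin{equation}
\E\,\Delta\big(\Block_k(x,v)\big)\le q_k\Delta(x)+\tau_k\|v-\nabla f(x)\|^2 ,
\label{eq:block}
\end{equation}
where the expectation is conditional on the history at the time of the call. The input $v$ is arbitrary and need not be unbiased. Write $g=\nabla f(x)$ and $e=v-g$.

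For $k=0$ we use a one-step inequality of the kind found in \cite{page,sadiev}. By {\bf A3}, $\|Jv\|^2\le\rho\,v^\top Jv$. Smoothness and $\eta\rho L\le1$ then give
\[
f(x-\eta Jv)\le f(x)-\eta\,g^\top Jv+\frac\eta2v^\top Jv=f(x)-\frac\eta2g^\top Jg+\frac\eta2e^\top Je .
\]
By {\bf A3} and \eqref{eq:pl},
\[
\Delta(x-\eta Jv)\le(1-\eta\mu')\Delta(x)+\tau_0\|e\|^2 .
\]
This holds for every admissible $J$, however it was chosen, and $1-\eta\mu'\le q_0$.

Now assume \eqref{eq:block} for some $k<h$, and consider $\Block_{k+1}(x,v)$, with $y,z,v'$ as in Algorithm~\ref{alg}. The batch size satisfies
\begin{equation}
\frac{2L\tau_k}{b_k}=\frac{\eta L'}{2(h+1)}\le\frac{1-\theta}2\le q_k(1-\theta).
\label{eq:balance}
\end{equation}
We apply, in this order, \eqref{eq:block} to the second call, Lemma~\ref{lem:var} together with \eqref{eq:balance}, Lemma~\ref{lem:interp}, and \eqref{eq:block} to the first call. Lemma~\ref{lem:var} applies because $\B$ is drawn after $z$ is known. We obtain
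\begin{align*}
\E\,\Delta\big(\Block_{k+1}(x,v)\big)
&\le q_k\E\Delta(z)+\tau_k\E\|v'-\nabla f(z)\|^2\\
&\le q_k\E\big[\Delta(z)+(1-\theta)D(x,z)\big]+\tau_k\|e\|^2\\
&\le q_k\big[(1-\theta)\Delta(x)+\theta\,\E\Delta(y)\big]+\tau_k\|e\|^2\\
&\le q_k(1-\theta+\theta q_k)\Delta(x)+(1+\theta q_k)\tau_k\|e\|^2 .
\end{align*}
The coefficient of $\|e\|^2$ is at most $2\tau_k=\tau_{k+1}$. For the other coefficient, the inequality $(1+\sigma_k-\theta\sigma_k)(1+\sigma_k+\theta\sigma_k)\le(1+\sigma_k)^2$ gives
\[
q_k(1-\theta+\theta q_k)=\frac{1+\sigma_k-\theta\sigma_k}{(1+\sigma_k)^2}\le\frac1{1+(1+\theta)\sigma_k}\le q_{k+1},
\]
where the last step uses $\sigma_{k+1}\le(1+\theta)\sigma_k$. This proves \eqref{eq:block}.

Each epoch starts with the exact gradient, so $\E\Delta(\wt_{s+1})\le q_h\E\Delta(\wt_s)$. By Bernoulli's inequality,
\[
(1+\theta)^h=2^h\Big(1-\frac1{2(h+1)}\Big)^h\ge\frac m2 ,
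\]
and hence $q_h\le\alpha$.

For the stated parameters, $\frac12\min\{n,K\}<m\le\min\{n,K\}$ and $\log(1/\alpha)=\log(1+\frac m{2K})\ge\frac m{3K}$. Thus $S=\lceil(3K/m)\log(1/\epsilon)\rceil$ epochs suffice, and they contain $Sm=O(K\log(1/\epsilon))$ steps. The gradient count follows from \eqref{eq:cost} and $Kn/m\le2\max\{n,K\}$.
\end{proof}

The depth can also be chosen without knowing $\mu$ or $\gamma$. If $h$ is the largest integer with $h^22^h\le n$, an epoch costs at most $5n$ gradients and $m>n/(2(h+1)^2)$. The complexity is then $O((n+K\log^2(2n))\log(1/\epsilon))$.

If each matrix update uses a sample $\mathcal A$, as in stochastic BFGS, the parameters of Theorem~\ref{thm:main} add $O(|\mathcal A|K\log(1/\epsilon))$ gradient evaluations. The corresponding term in \cite{vite} has $K^2$ in place of $K$.

\section{Worst-case results}
\label{sec:worst}

We now compare Theorem~\ref{thm:main} with the best guarantees possible for \Vite{} and for a broad class of other methods. For batch size $b$ and maximal epoch length $m$, define
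\[
\Lambda=\min\Big\{1,\ \max\Big\{\frac bK,\ \Big(\frac b{m\sqrt\chi}\Big)^{1/2},\ \Big(\frac b{m^2}\Big)^{1/3}\Big\}\Big\}.
\]

\begin{theorem}
\label{thm:vite}
Consider \Vite{} as described in Section~\ref{sec:vite}.
\begin{enumerate}
\item[(a)] If {\bf A1}--{\bf A3} hold and $\eta L'\le\Lambda/8$, then
\[
\E\Delta(\wt_s)\le\big(1-\tfrac19\min\{1,m\eta\mu'\}\big)^s\Delta(\wt_0).
\]
\item[(b)] There is an absolute constant $C$ with the following property. If $n\ge3$, $\kappa\ge2$, $\chi\ge2$ and $\eta L'\ge C\Lambda$, then there are strongly convex quadratics $f_1,\dots,f_n$, a starting point and a rule for the matrices, satisfying {\bf A1}--{\bf A3}, for which $\E\Delta(\wt_s)\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. For $b=1$, the first term in the maximum is the regime of \cite{vite}. The third is familiar from nonconvex SVRG \cite{reddi,sadiev}. To our knowledge, the middle term and the converse (b) are new.

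\begin{corollary}
\label{cor:vite}
Let $P=\min\{K,n^{1/2}\chi^{1/4},n^{2/3}\}$. With $b=1$, $m=n$ and $\eta=\Lambda/(8L')$, \Vite{} has complexity $O((n+KP)\log(1/\epsilon))$. Conversely, let $n\ge3$ and $\kappa,\chi\ge2$, and fix any $\eta,b,m$ and law of $T$ for which $\E\Delta(\wt_s)\to0$ on all instances satisfying {\bf A1}--{\bf A3}. Then on some instance the epochs needed for accuracy $\epsilon$ have expected cost $\Omega(KP\log(1/\epsilon))$.
\end{corollary}

\begin{proof}
For $b=1$ and $m=n$ we have $\Lambda=1/P$. By Theorem~\ref{thm:vite}(a), $O((1+KP/n)\log(1/\epsilon))$ epochs suffice, each of cost at most $3n$.

For the converse, convergence forces $\eta L'<C\Lambda$ by Theorem~\ref{thm:vite}(b). It also forces $\eta L'\le2$, as the instance $f_i=\frac L2\|w\|^2$, $J_t=\rho I$ shows. Hence $\eta\mu'\le\frac12$. On the instance $f_i=\frac\mu2\|w\|^2$, $J_t=\gamma I$,
\[
\Delta(\wt_S)\ge(1-\eta\mu')^{2Sm}\Delta(\wt_0)\ge\exp(-4Sm\eta\mu')\Delta(\wt_0).
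\]
Accuracy $\epsilon$ therefore needs $Sm\ge K\log(1/\epsilon)/(4C\Lambda)$. The expected cost is at least $Sm(b+n/m)$, and
\[
b+n/m\ge\max\{b,\ (bn/m)^{1/2},\ b^{1/3}(n/m)^{2/3}\}\ge P\Lambda .\qedhere
\]
\end{proof}

The two bounds match when $n\le K^2$, since then $n\le KP$. For $\chi=2$ and $n=K$, \Vite{} with its best parameters has complexity of order $K^{3/2}\log(1/\epsilon)$, so it is polynomially slower than \NVite{}.

\begin{remark}
Theorem 1 of \cite{zht} asserts linear convergence of \eqref{eq:vite} with L-BFGS matrices and uniform $T$ whenever $\eta L'<\min\{b/12,1\}$ and $m$ is large. The only property of the matrices used in its proof is the eigenvalue bound. For $b=1$, $\chi=2$, $\eta L'=1/13$ and large $\kappa$, Theorem~\ref{thm:vite}(b) gives divergence for every large $m$. Our matrices are not L-BFGS matrices, so we make no claim about the statement for that particular update.
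\end{remark}

Finally, the number of steps in Theorem~\ref{thm:main} cannot be improved as a function of $K$. Knyazev and Lashuk \cite{kl} showed that variable preconditioning can reduce conjugate gradients to the speed of steepest descent. We record a version of their result for a larger class of methods. Given $w_0$ and matrices $J_0,J_1,\dots$, put $U_0=\{0\}$ and
\[
U_{t+1}=U_t+J_t\,\mathrm{span}\{\nabla f_i(w):\ w\in w_0+U_t,\ 1\le i\le n\}.
\]
After $t$ steps, \Vite{} and \NVite{} lie in $w_0+U_t$. So do methods that add momentum, line searches or exact gradients, as long as each step applies only the current matrix.

\begin{proposition}
\label{prop:steps}
Let $\chi>1$, $N\ge1$ and $f_i(w)=\frac L2\|w\|^2$ on $\R^{2^N}$, so that $K=\chi$. There are $w_0\ne0$ and deterministic matrices satisfying {\bf A3} such that
\[
\Delta(w)\ge\Big(\frac{K-1}{K+1}\Big)^{2N}\Delta(w_0)\qquad\text{for all }w\in w_0+U_N .
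\]
For $K\ge2$, every method in this class thus needs $\Omega(K\log(1/\epsilon))$ steps in the worst case.
\end{proposition}

\section{Conclusion}

Under the assumptions of \cite{vite}, the matrix of a variance reduced quasi-Newton method can be changed arbitrarily at every step while the complexity stays within a squared logarithm of $n+K$. \NVite{} achieves this with the step-size of the deterministic method and the same order of steps. \Vite{} cannot achieve it with any constant parameters. These are worst-case statements, and we have not tested the new method numerically. Two questions remain open. We do not know whether the logarithmic factors in the gradient count are necessary. Also, Proposition~\ref{prop:steps} has $\kappa=1$, so it leaves room for finer bounds that treat $\kappa$ and $\chi$ separately.

\section{Appendix}

In the first two subsections we rescale $f$ and the matrices so that $L=\rho=1$. Then $\mu=1/\kappa$, $\gamma=1/\chi$, and $\eta$ stands for the original $\eta L'$. Within an epoch of \Vite{} we write $g_t=\nabla f(w_t)$ and $e_t=v_t-g_t$. The symbol $\E_t$ denotes expectation over $\B_t$ given everything before it, including $J_t$. In particular, $\E_te_t=0$.

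\subsection{Proof of Theorem~\ref{thm:vite}(a)}

Condition on the history before the epoch and on its length $T$. Put $\Delta_t=\E\Delta(w_t)$ and $\zeta=\eta T/K$. We show that
\begin{equation}
\Delta_0-\Delta_T\ge\tfrac29\min\{1,\zeta\}\Delta_0 .
\label{eq:goal}
\end{equation}
This suffices, because $\min\{1,\zeta\}\ge(T/m)\min\{1,\eta m/K\}$ and $\E T\ge m/2$.

Convexity, smoothness and $\eta\le1$ give
\begin{equation}
-\eta\,g_t^\top J_tg_t\ \le\ \E_tf(w_{t+1})-f(w_t)\ \le\ -\frac\eta2g_t^\top J_tg_t+\frac{\eta^2}2\E_t\|e_t\|^2 .
\label{eq:two}
\end{equation}
Also $b\,\E_t\|e_t\|^2\le\frac1n\sum_i\|\nabla f_i(w_t)-\nabla f_i(w_0)\|^2$. We bound this average in three ways: by inserting $\nabla f_i(w^*)$ and using \eqref{eq:coco}, by the Lipschitz property, and by \eqref{eq:coco} directly. The result is
\begin{equation}
b\,\E_t\|e_t\|^2\le\min\big\{4\Delta(w_t)+4\Delta(w_0),\ \|w_t-w_0\|^2,\ 2D(w_0,w_t)\big\}.
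\label{eq:three}
\end{equation}
The hypothesis says that $\eta\le\frac18$ and that at least one of the inequalities $\eta\le b/(8K)$, $\eta^3m^2\le b/512$ and $\eta^2m\sqrt\chi\le b/64$ holds.

\paragraph{Case 1: $\eta\le b/(8K)$.} By \eqref{eq:two}, \eqref{eq:pl} and the first bound in \eqref{eq:three},
\[
\Delta_{t+1}\le\Big(1-\frac{3\eta}{4K}\Big)\Delta_t+\frac\eta{4K}\Delta_0 .
\]
Hence $\Delta_0-\Delta_T\ge\frac23(1-\exp(-3\zeta/4))\Delta_0\ge\frac13\min\{1,\zeta\}\Delta_0$, which implies \eqref{eq:goal}.

\medskip
For the remaining cases define
\[
A=\eta\sum_{t<T}\E\,g_t^\top J_tg_t,\qquad V=\eta^2\sum_{t<T}\E\|e_t\|^2 .
\]
Summing \eqref{eq:two} gives
\begin{equation}
\Delta_0-\Delta_t\le A\quad(t\le T),\qquad\Delta_0-\Delta_T\ge(A-V)/2 .
\label{eq:AV}
\end{equation}
We have $w_0-w_t=\eta\sum_{u<t}J_ug_u+\eta\sum_{u<t}J_ue_u$. For the first sum we use Cauchy--Schwarz and $\|J_ug_u\|^2\le g_u^\top J_ug_u$. The second sum is a martingale. Therefore
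\begin{equation}
\E\|w_t-w_0\|^2\le2\eta mA+2V\qquad(t\le T).
\label{eq:disp}
\end{equation}

\paragraph{Case 2: $\eta m\le1$ or $\eta^3m^2\le b/512$.} Either condition implies that both $\eta^2m/b$ and $\eta^3m^2/b$ are at most $\frac18$. The second bound in \eqref{eq:three} and \eqref{eq:disp} give
\[
V\le\frac{\eta^2m}b(2\eta mA+2V)\le\frac{A+V}4 .
\]

\paragraph{Case 3: $\eta m>1$ and $\eta^2m\sqrt\chi\le b/64$.} We have $\sum_{t<T}\E\|g_t\|^2\le\chi A/\eta$, and the right side of \eqref{eq:disp} is at most $2\eta m(A+V)$. By Cauchy--Schwarz,
\[
\sum_{t<T}\E\langle g_t,w_t-w_0\rangle\le m\sqrt{2\chi}\,(A+V).
\]
Since $D(w_0,w_t)=f(w_0)-f(w_t)+\langle g_t,w_t-w_0\rangle$, the third bound in \eqref{eq:three} and \eqref{eq:AV} give
\[
V\le\frac{2\eta^2m}b\big(A+\sqrt{2\chi}\,(A+V)\big)\le\frac{A+V}4 .
\]

In Cases 2 and 3 we thus have $V\le A/3$, so $\Delta_0-\Delta_T\ge A/3$ by \eqref{eq:AV}. Moreover, \eqref{eq:pl} and \eqref{eq:AV} give
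\[
A\ge\frac{2\eta}K\sum_{t<T}\Delta_t\ge2\zeta(\Delta_0-A).
\]
Hence $A\ge\frac{2\zeta}{1+2\zeta}\Delta_0\ge\frac23\min\{1,\zeta\}\Delta_0$, and \eqref{eq:goal} follows. \qed

\subsection{Proof of Theorem~\ref{thm:vite}(b)}
\label{app:lower}

We take $C=10^{11}$ and do not optimize it. If $\eta>2$, the instance $f_i=\frac12\|w\|^2$, $J_t=I$ diverges. So let $\eta\le2$. Then $\Lambda<1$, and the hypothesis becomes
\[
\eta K\ge Cb,\qquad\eta^2m\sqrt\chi\ge C^2b,\qquad\eta^3m^2\ge C^3b .
\]

\paragraph{Parameters.} Define
\[
M=\min\Big\{m,\frac{\kappa\sqrt\chi}\eta\Big\},\qquad\lambda=\min\Big\{\frac12,\frac{\sqrt\chi}{\eta M}\Big\},\qquad\ell=\lceil1/\eta\rceil,\qquad N=\lfloor M/4\rfloor .
\]
Since $\kappa\ge2$, we have $\lambda\ge\mu$, and for both possible values of $M$,
\begin{equation}
\eta^3M^2\lambda=\min\{\eta^3M^2/2,\ \eta^2M\sqrt\chi\}\ge Cb .
\label{eq:key}
\end{equation}
As $\eta\lambda\le1$, this gives $\eta M\ge40$ and $M\ge20$. With $\ell\le3/\eta$ it follows that $N\ge M/5\ge2\ell$. We also put $\varphi=\eta\lambda\sqrt\gamma$ and $\delta=\eta\lambda\gamma$, so that
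\[
\varphi^2\le\delta\le\varphi\le1/M\le1/20 .
\]

\paragraph{The functions.} Write $w=(y,z,x^0,\dots,x^{\ell-1})$, with every block in $\R^2$. Let $Q_i$ be the rotation of the plane by $2\pi i/n$, and set
\[
f(w)=\frac\lambda2\|y\|^2+\frac14\|z\|^2+\frac14\sum_j\|x^j\|^2,\qquad f_i(w)=f(w)+\frac{\sqrt\lambda}2\langle Q_iy,z\rangle .
\]
The $f_i$ average to $f$ because $\sum_iQ_i=0$. On the $(y,z)$ coordinates, the Hessian of $f_i$ has the eigenvalues of
$\left(\begin{smallmatrix}\lambda&\sqrt\lambda/2\\ \sqrt\lambda/2&1/2\end{smallmatrix}\right)$.
This matrix is positive definite with trace at most $1$. So each $f_i$ is strongly convex, and {\bf A1} and {\bf A2} hold.

The noise $e_t$ vanishes in the blocks $x^j$. Let $p$ be a unit vector in the $z$-plane, chosen before $\B_t$. Then $\langle p,e_t\rangle=\frac{\sqrt\lambda}{2b}\|y_t-y_0\|Z$, where $Z$ is a sum of $b$ independent variables of the form $\cos(\psi+2\pi i/n)$ with $i$ uniform. For $n\ge3$ these have mean $0$ and variance $\frac12$, so $\E_tZ^2=b/2$ and $\E_tZ^4\le3b^2/4$. H\"older's inequality gives $\E_t|Z|\ge(\E_tZ^2)^{3/2}(\E_tZ^4)^{-1/2}\ge\sqrt{b/6}$. Therefore
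\begin{equation}
\E_t|\langle p,e_t\rangle|\ge\tfrac15\sqrt{\lambda/b}\;\|y_t-y_0\| .
\label{eq:noise}
\end{equation}

\paragraph{The matrices.} Fix an epoch and condition on its pivot $w_0$. We define the matrices for all $t<m$, without reference to $T$. Let $a=(1+\gamma)/2\le\frac34$ and $r=(1-\gamma)/2\ge\frac14$. Let $\omega_t$ be a vector in the $y$-plane with $\|\omega_t\|\le1$ that depends only on $t$ and the pivot. It is specified below.

As in \cite{kl}, we prescribe the image of the gradient by means of a reflection. On $\mathrm{span}\{g_t,\omega_t\}$, let $R_t$ be $\|\omega_t\|$ times a symmetric orthogonal map that sends $g_t/\|g_t\|$ to $\omega_t/\|\omega_t\|$. Let $R_t$ vanish on the orthogonal complement, and let $R_t=0$ if $g_t=0$ or $\omega_t=0$. In all cases $R_tg_t=\|g_t\|\omega_t$.

Let $j(t)=t\bmod\ell$. By any fixed measurable rule, choose a unit vector $p_t$ in the $z$-plane and a unit vector $\xi_t$ in the $x^{j(t)}$-plane, both orthogonal to $g_t$. Set
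\[
J_t=aI-r\big(R_t+p_t\xi_t^\top+\xi_tp_t^\top\big).
\]
The vectors $p_t$ and $\xi_t$ are orthogonal to each other and to $\mathrm{span}\{g_t,\omega_t\}$. So the symmetric matrix in parentheses has norm at most $1$, and $J_t$ satisfies {\bf A3}. It is determined before $\B_t$ is drawn. Moreover,
\begin{equation}
\E_tw_{t+1}=w_t-\eta a\,g_t+\eta r\|g_t\|\omega_t,\qquad\langle\xi_t,w_{t+1}\rangle=\eta r\langle p_t,e_t\rangle .
\label{eq:dyn}
\end{equation}
The second identity uses $J_t\xi_t=a\xi_t-rp_t$, $\langle\xi_t,e_t\rangle=0$ and $\langle\xi_t,w_t\rangle=2\langle\xi_t,g_t\rangle=0$.

Write $\bar y_t=\E y_t$. The second identity in \eqref{eq:dyn}, \eqref{eq:noise} and Jensen's inequality give
\[
\E\|x^{j(u)}_{u+1}\|\ge\frac\eta{20}\sqrt{\lambda/b}\;\|\bar y_u-y_0\| .
\]
The first identity and Jensen's inequality give $\E\|x^j_{t+1}\|\ge(1-\eta a/2)\E\|x^j_t\|$ for all $j$ and $t$. Since $(1-\eta a/2)^{\ell-1}\ge1-a/2\ge\frac12$, we conclude that
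\begin{equation}
\E\|x_t^{j(u)}\|\ge\frac\eta{40}\sqrt{\lambda/b}\;\|\bar y_u-y_0\|\qquad\text{for }\max\{0,t-\ell\}\le u<t .
\label{eq:x}
\end{equation}
Jensen's inequality, applied to the vector of block norms, also gives
\begin{equation}
(\E\|g_t\|)^2\ge\lambda^2\|\bar y_t\|^2+\frac14\sum_j(\E\|x_t^j\|)^2 .
\label{eq:g}
\end{equation}

\paragraph{Steering the mean.} If $y_0=0$, take $\omega_t=0$; inequality \eqref{eq:growth} below is then trivial. Otherwise identify the $y$-plane with $\mathbb C$, with imaginary unit $\mathrm i$. We make the mean first rotate and then grow:
\begin{equation}
\bar y_{t+1}=(1+\eta\lambda c_t)\bar y_t,\qquad
c_t=\begin{cases}-\frac32\gamma+\frac{\mathrm i}3\sqrt\gamma,&t<N,\\ 4\gamma,&t\ge N.\end{cases}
\label{eq:path}
\end{equation}
By \eqref{eq:dyn}, this is achieved by $\omega_t=\lambda(a+c_t)\bar y_t/(r\,\E\|g_t\|)$. The factors in \eqref{eq:path} are nonzero, so the denominator is positive by \eqref{eq:g}. We check by induction on $t$ that $\|\omega_t\|\le1$.

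For $t<N$, since $\gamma\le\frac12$,
\[
r^2-|a+c_t|^2=\frac{\gamma(2-3\gamma)}4-\frac\gamma9\ge0 ,
\]
and $\E\|g_t\|\ge\lambda\|\bar y_t\|$ gives $\|\omega_t\|\le1$.

Now let $t\ge N$ and $t-\ell\le u<t$, so that $u\ge N/2\ge M/10$. Each of the first $N$ factors in \eqref{eq:path} equals $1-\frac32\delta+\frac{\mathrm i}3\varphi$. This number has modulus at most $1$ and argument in $[\varphi/4,\varphi/2]$. The later factors equal $1+4\delta$. Hence the angle between $\bar y_u$ and $y_0$ lies in $[M\varphi/40,\,1/8]$. Also $\|\bar y_t\|\le\exp(4\delta\ell)\|\bar y_u\|\le2\|\bar y_u\|$, because $\delta\ell\le\ell/M\le\frac18$. It follows that
\[
\|\bar y_u-y_0\|\ge\|\bar y_u\|\sin\frac{M\varphi}{40}\ge\frac{M\varphi}{160}\|\bar y_t\| .
\]
As $u$ ranges over these $\ell$ values, $j(u)$ ranges over all blocks. By \eqref{eq:x}, $\eta\ell\ge1$ and \eqref{eq:key},
\[
\sum_j(\E\|x_t^j\|)^2\ge\frac{\ell\eta^2\lambda M^2\varphi^2}{6400^2\,b}\|\bar y_t\|^2\ge\frac{C}{6400^2}\,\gamma\lambda^2\|\bar y_t\|^2\ge960\,\gamma\lambda^2\|\bar y_t\|^2 .
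\]
With \eqref{eq:g} and $r^2\ge\frac1{16}$, this gives $r^2(\E\|g_t\|)^2\ge(r^2+15\gamma)\lambda^2\|\bar y_t\|^2$. On the other hand,
\[
|a+c_t|^2=r^2+5\gamma+20\gamma^2\le r^2+15\gamma .
\]
So $\|\omega_t\|\le1$, which completes the induction.

\paragraph{Divergence.} Since $\delta\le\frac1{20}$, we have $\log(1-\frac32\delta)\ge-2\delta$ and $\log(1+4\delta)\ge3\delta$. By \eqref{eq:path}, for every $t\le m$,
\[
\log\frac{\|\bar y_t\|}{\|y_0\|}\ge-2\delta N+3\delta(t-N).
\]
The length $T$ is independent of the process just constructed, and $\E T\ge m/2\ge2N$. Jensen's inequality therefore gives
\begin{equation}
\E\|y_T\|\ge\exp(\delta N)\|y_0\| .
\label{eq:growth}
\end{equation}
This holds for every pivot. Start from a point whose $y$-block has norm $1$, and use the construction in every epoch. Then $\E\Delta(\wt_s)\ge\frac\lambda2\exp(2s\delta N)\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:steps}}

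Let $E_t$ be the span of the first $2^t$ coordinate vectors, and let $w_0$ be the first coordinate vector. Write $E_{t+1}$ as the direct sum of two copies of $E_t$, and define on it
\[
J_t=\begin{pmatrix}a_1I&a_2I\\a_2I&(\gamma+\rho-a_1)I\end{pmatrix},\qquad a_1=\frac{2\gamma\rho}{\rho+\gamma},\qquad a_2=\sqrt{\gamma\rho}\,\frac{\rho-\gamma}{\rho+\gamma}.
\]
On $E_{t+1}^\perp$ let $J_t=\gamma I$. The underlying $2\times2$ matrix has trace $\gamma+\rho$ and determinant $\gamma\rho$, so {\bf A3} holds. By induction, $w_0+U_t\subseteq E_t$ and $U_{t+1}\subseteq U_t+J_tE_t$.

Put $p_0=w_0$ and $p_{t+1}=(p_t,-(a_1/a_2)p_t)\in E_{t+1}$. For $v\in E_t$ we have $\langle p_{t+1},v\rangle=\langle p_t,v\rangle$ and $\langle p_{t+1},J_tv\rangle=0$. By induction, $p_t$ is orthogonal to $U_t$ and $\langle p_t,w_0\rangle=1$. Every $w\in w_0+U_N$ therefore satisfies $\langle p_N,w\rangle=1$, and so
\[
\|w\|^2\ge\|p_N\|^{-2}=\big(1+a_1^2/a_2^2\big)^{-N}=\Big(\frac{\rho-\gamma}{\rho+\gamma}\Big)^{2N}.
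\]
Since $\Delta(w)/\Delta(w_0)=\|w\|^2$ and $K=\rho/\gamma$, the claim follows. \qed

\end{document}
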